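\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbb X}
\newcommand{\bS}{\mathbb S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Simple Constraints Are Not Free: The Randomized Complexity of Max-Structured Non-Convex Optimization with Affine Coupling over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
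\maketitle

\begin{abstract}
We study the oracle complexity of finding an $\eps$-near-stationary point of $\max_{y\in\cY}\{\Phi(x,y)-g(y)\}+r(x)$. Here $x$ is Euclidean, $\cY$ lies in the simplex of $\R^n$, $\Phi$ is smooth and non-convex in $x$ and affine in $y$, and $r$ and $g$ are known convex functions. Our main result concerns the indicator $r$ of the positive semidefinite cone. Every randomized algorithm that makes polynomially many oracle calls then needs $\Omega(\eps^{-8/3})$ sequential rounds of primal gradients, on bilinearly coupled instances of polynomial dimension. A deterministic method attains this bound for every $r$, up to a factor $O(\ln n)$. The constraint causes the hardness: when $r\equiv0$, a randomized method solves all bilinearly coupled instances with $\widetilde O(\eps^{-2})$ calls. For every separable $r$, $O(\eps^{-2})$ primal gradients and polynomially many dual gradients suffice. All of our bounds count oracle calls only. The lower bound rests on the fact that adaptive noisy linear measurements cannot tell a low-rank Wishart matrix from a Gaussian matrix.
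\end{abstract}

\section{Introduction.}
We ask how many gradients a randomized method needs for non-convex problems with max-structure when the dual variable is a probability vector. The answer depends on a term that is usually regarded as harmless, namely the known convex regularizer.

\subsection{Problem statement.}
Let $\bX$ be a Euclidean space of dimension $d$, and let $\Delta_n$ be the unit simplex in $\R^n$, $n\ge2$. Consider
\begin{equation}\label{eq:main}
\min_{x\in\bX}\ \Big\{q(x):=\max_{y\in\cY}\,[\Phi(x,y)-g(y)]+r(x)\Big\},\qquad \Phi(x,y):=h(x)+\ip{y}{c(x)}.
\end{equation}
The set $\cY\subseteq\Delta_n$ is nonempty, closed and convex, and $g$ is convex and continuous on $\cY$. The function $r$ is closed and convex, with a closed domain. These three objects are known. The differentiable maps $h:\bX\to\R$ and $c:\bX\to\R^n$ are unknown. We write $\phi_i:=h+c_i$ and $\phi:=(\phi_1,\dots,\phi_n)$, and call an instance \emph{bilinear} if $c$ is affine.

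\begin{assumption}[Smoothness]\label{as:1}
For each $i$, the gradient $\nabla\phi_i$ is $L$-Lipschitz and $c_i$ is $G$-Lipschitz on $\bX$.
\end{assumption}
\begin{assumption}[Initial gap]\label{as:2}
The starting point $x_1\in\dom r$ satisfies $q(x_1)-\inf q\le\Delta_q$.
\end{assumption}

This is the problem of Zhao~\cite{Zhao} with the non-Hilbertian norm $\|\cdot\|_1$ on the dual space. In the notation of that paper, $\gamma=L_{xx}=L$, $L_{xy}=G$ and $L_{yy}=0$.

\subsection{Applications.}
With $\cY=\Delta_n$ and $g\equiv0$, problem~\eqref{eq:main} minimizes the largest of $n$ smooth functions. With a smaller $\cY$ it is distributionally robust learning over $n$ samples. It also covers the composition of $c$ with any monotone convex function that commutes with adding constants. The term $r$ carries the constraints and penalties, such as a box, the $\ell_1$ norm, the positive semidefinite (PSD) cone or the nuclear norm.

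\subsection{Convergence criterion.}
The function $q$ is $L$-weakly convex. For $0<\lambda<1/L$, let $\prox(q,x,\lambda)$ be the minimizer of $q+\|\cdot-x\|^2/(2\lambda)$. As in~\cite{Zhao}, a point $x$ is \emph{$\eps$-near-stationary} ($\eps$-NS) if $\|x-\prox(q,x,\lambda)\|\le\lambda\eps$ for some such $\lambda$. The point $x'=\prox(q,x,\lambda)$ then satisfies
\begin{equation}\label{eq:weak}
\|x-x'\|\le\eps/L\qquad\text{and}\qquad \operatorname{dist}(0,\partial q(x'))\le\eps,
\end{equation}
where $\partial$ is the Fr\'echet subdifferential. Our lower bound uses only~\eqref{eq:weak}. Our methods use $\lambda=1/(2L)$.

\subsection{Measure of computational cost.}
A \emph{primal call} at $(x,y)\in\bX\times\Delta_n$ returns $\nabla_x\Phi(x,y)$. A \emph{dual call} at $x\in\bX$ returns the dual gradient $c(x)$, together with the value $h(x)$. Query points need not be feasible. All other computation is free, including every operation on $r$ and $g$.

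A \emph{$(Q,T)$-algorithm} is a measurable, possibly randomized procedure that makes at most $Q$ calls and groups its primal calls into at most $T$ batches. A batch is submitted before any of its answers is seen. Dual calls are fully adaptive. An algorithm with at most $T$ primal calls is a special case.

\subsection{Related work.}
\underline{\em Upper bounds.} Smoothing gives $\widetilde O(\eps^{-3})$ gradients for various forms of~\eqref{eq:main}; see Drusvyatskiy and Paquette~\cite{DP}, Thekumparampil et al.~\cite{TJNO} and Zhao~\cite{Zhao}. These rates do not depend on the choice of $r$, as is usual in composite optimization~\cite{Nes}. Zhao counts primal and dual gradients separately, allows non-Hilbertian norms, and asks for lower bounds.

\underline{\em Lower bounds.} Carmon et al.~\cite{CDHS} prove the randomized bound $\Omega(\eps^{-2})$ for smooth minimization. For non-convex-concave problems with a Euclidean dual variable, Wu, Gu and Yang~\cite{WGY} prove $\Omega(\eps^{-3})$ for zero-respecting methods, and Pan, Zheng and Li~\cite{PZL} obtain tight bounds for all deterministic methods. Randomized finite-sum methods are treated in~\cite{WZ}. By Theorem~\ref{thm:det}, the exponent $3$ cannot carry over to~\eqref{eq:main} with polynomial $n$. We borrow the idea of placing inner chains between the links of a non-convex chain~\cite{LTZJ}.

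\underline{\em Matrix games.} The closest results concern games between a Euclidean ball and a simplex. Karmarkar, O'Carroll and Sidford~\cite{KOS} solve them with $\widetilde O(\eps^{-2/3})$ matrix-vector products. This matches the deterministic lower bound of Kornowski and Shamir~\cite{KS}. Wu and Fang~\cite{WF} prove randomized lower bounds for such games. Our exponent $8/3=2+2/3$ originates there. However, a randomized lower bound for one game cannot simply be multiplied by the number of proximal steps. Theorem~\ref{thm:zero} shows that the product is false for unconstrained bilinear instances, because one random sketch serves all the steps.

\underline{\em Sketching and random matrices.} Our randomized methods use the iterative Hessian sketch~\cite{PW} and precision sampling~\cite{AKO}. Our lower bound is related to pointer chasing~\cite{NW} and to the difficulty of sketching spectral quantities~\cite{LNW}. A Wishart matrix is close to a Gaussian one in total variation when its number of degrees of freedom is much larger than the cube of its order~\cite{BDER}. We need the opposite regime, in which the matrix has low rank but is only partly observed.

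\subsection{Main contributions.}
Our main contribution is the lower bound in Theorem~\ref{thm:lower}. Let $r$ be the indicator of the PSD cone and let $\eps$ be small. In dimension polynomial in $Q$ and $1/\eps$, every successful randomized $(Q,T)$-algorithm has
\[
T=\Omega\big(L\Delta_q\,G^{2/3}\eps^{-8/3}\big),
\]
even on bilinear instances. Thus randomization, polynomial parallelism and polynomially many dual gradients do not lower the exponent.

Two complementary results show what this bound means; see Table~\ref{tab}. First, it is tight up to a logarithm for the whole class~\eqref{eq:main} (Theorem~\ref{thm:det}). For this we give a short variant of the method of~\cite{KOS} that allows arbitrary $r$ and $g$. Second, the bound fails for other regularizers. For bilinear instances, removing the constraint lowers the randomized complexity from $\widetilde\Theta(\eps^{-8/3})$ to $\widetilde\Theta(\eps^{-2})$ (Theorem~\ref{thm:zero}). For every separable $r$, polynomially many dual gradients reduce the number of primal gradients to $O(\eps^{-2})$ (Theorem~\ref{thm:sep}).

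\begin{table}[ht]\centering\small
\caption{Randomized complexity for fixed $L,G,\Delta_q$ and dimensions polynomial in $1/\eps$. The last column allows polynomially many dual calls. The first row holds for bilinear and for general $c$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Regularizer & All calls & Primal calls\\\hline
Indicator of the PSD cone & $\widetilde\Theta(\eps^{-8/3})$ & $\widetilde\Theta(\eps^{-8/3})$\\\hline
Separable & $\widetilde O(\eps^{-8/3})$ & $O(\eps^{-2})$\\\hline
Zero, bilinear instances & $\widetilde\Theta(\eps^{-2})$ & $O(\eps^{-2})$\\\hline
\end{tabular}
\end{table}

\subsection{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:lemmas} prepare the lower bound, and Section~\ref{sec:lower} proves it. Sections~\ref{sec:det} and~\ref{sec:rand} give the upper bounds. Sections~\ref{sec:ext} and~\ref{sec:concl} contain extensions and open questions. The technical lemmas are proved in the appendices.

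\section{Preliminaries.}\label{sec:prelim}
The letter $C$ denotes an absolute constant that may change from line to line. Let $\bS^m$ be the space of symmetric $m\times m$ matrices with the Frobenius inner product. Its dimension is $p:=m(m+1)/2$. A \emph{standard Gaussian} element of a Euclidean space has mean zero and identity covariance.

For a standard Gaussian $z\in\R^m$, put $\xi:=(zz^\top-I)/\sqrt2$. If $a\in\bS^m$ has eigenvalues $\lambda_i$, then $\ip a\xi$ has the law of $\sum_i\lambda_i(z_i^2-1)/\sqrt2$. Hence $\xi$ has mean zero and identity covariance. Since $\E e^{s(z_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$,
\begin{equation}\label{eq:mgf}
\E e^{\ip a\xi}\le e^{\|a\|^2}\ \text{ if }\|a\|\le\tfrac13,\qquad\text{and so}\qquad \E\ip a\xi^{12}\le C\|a\|^{12}\ \text{ for all }a.
\end{equation}
The same bounds hold for a standard Gaussian element of $\bS^m$.

Let $\mathsf W_\rho$ be the law of $W=\rho^{-1/2}\sum_{l=1}^\rho\xi_l$, where the $\xi_l$ are independent copies of $\xi$. This is a centered Wishart law, and
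\begin{equation}\label{eq:U}
U(W):=\frac{\sqrt2\,W+\sqrt\rho\,I}{m}=\frac1{m\sqrt\rho}\sum_{l=1}^\rho z_lz_l^\top\succeq0 .
\end{equation}

\section{Important lemmas.}\label{sec:lemmas}
\subsection{A lemma on adaptive measurements.}
Let $\mathcal H$ be a Euclidean space. A \emph{measurement rule} for $Z\in\mathcal H$ chooses $w_1,w_2,\ldots\in\mathcal H$, each as a measurable function of the earlier answers $\ip{w_i}Z$, and stops after a bounded number of steps. The answers form its \emph{transcript}. Let $\Pi$ be the orthogonal projection onto the span of the chosen vectors.

\begin{lemma}\label{lem:meas}
Let $E:\bS^m\to\mathcal H$ be a linear isometry, and let $b\in\mathcal H$, $0<\sigma\le1$ and $k\ge1$. Let $Z=b+EW+\sigma\Gamma$, where $\Gamma$ is standard Gaussian and independent of $W$. Consider a rule with $\tr(E^*\Pi E)\le k$ for every value of $Z$. Put
\[
\delta:=C(k+\ln\rho)^{3/2}\sigma^{-3}\rho^{-1/2}.
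\]
\begin{itemize}
\item[(a)] The transcripts for $W\sim\mathsf W_\rho$ and for standard Gaussian $W$ are within $\delta$ in total variation.
\item[(b)] If $W\sim\mathsf W_\rho$ and $X$ is a function of the transcript with $\|X\|\le1$, then $\Pr(|\ip WX|>\beta)\le\delta+Ck/(\sigma\beta)^2$ for all $\beta>0$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:meas}. \end{proof}

These bounds involve neither $m$ nor the number of measurements. This matters because a single oracle call returns a very long vector.

\subsection{A lemma on the gate function.}
Let $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $\chi'(t)=-30t^2(1-t)^2$ on $[0,1]$. Then $\chi$ is $C^2$ and $|\chi'|\le2$. Fix a $C^2$ function $\psi$ such that $\psi,\psi',\psi''$ are bounded and $\psi'=26$ on $[0,3]$. For $u,v\in\R^N$ define
\begin{equation}\label{eq:F}
F(u,v):=\sum_{s=1}^N\chi\Big(\sum_{s'<s}\chi(v_{s'})\Big)\,\chi(v_s)\,\psi(u_s).
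\end{equation}

\begin{lemma}\label{lem:F}
There is an absolute constant $C_0$, independent of $N$, that bounds $|F|$, $\|\nabla F\|$ and $\|\nabla^2F\|_{\rm op}$, and satisfies $|\partial F/\partial v_s|\le C_0|\chi'(v_s)|$ for all $s$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:F}. \end{proof}

For $t\in[0,1]$ we have $|\chi'(t)|\le30t^2$, $1-\chi(t)\le10t^2$ and $-\chi'(t/2)\ge t^2$. We can therefore fix an absolute constant $C_1$ such that
\begin{equation}\label{eq:C1}
-\tfrac12C_1\chi'(t/2)\ge C_0|\chi'(t)|+26(1-\chi(t))\qquad\text{for all }t\le1.
\end{equation}
We also put $B:=1+(C_0+1)^2$.

\section{A lower bound over the positive semidefinite cone.}\label{sec:lower}
The construction uses the following observation. If $U^+$, $U^-$ and $X$ are PSD, then
\begin{equation}\label{eq:key}
\ip{U^+-U^-}X\ \le\ \ip{U^+}X\ \le\ \ip{U^++U^-}X .
\end{equation}
So the cone ties a linear function that contains $U^+-U^-$ to one that contains $U^++U^-$. Now let $U^\pm$ be independent Wishart matrices. Under linear measurements they behave like Gaussian matrices, whose sum and difference are independent. The tie is therefore invisible until one of the two linear functions has been read, and we can hide a long chain of such ties among Gaussian decoys.

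\subsection{The random instance.}
Fix positive integers $N,K,Q$ and put $M:=NK$. Let $\Theta:=C_2(M+Q)$, where $C_2$ is a sufficiently large absolute integer constant. Set
\[
\tau:=\Theta^{-2},\qquad\sigma:=\tau/2,\qquad\rho:=\Theta^{22},\qquad m:=\rho^3,\qquad n_0:=m^3 .
\]
We will use freely that $\tau K^{3/2}$ and $\tau\sqrt N$ are smaller than any given absolute constant.

\underline{\em Variables.} Let $\bX=\bS^D$ with $D=N(K+1)m$, and let $r$ be the indicator of the PSD cone. Denote the $m\times m$ diagonal blocks of $X\in\bX$ by $X_{s,l}$, where $1\le s\le N$ and $0\le l\le K$. Put $\omega_0=\omega_K=1$ and $\omega_l=K^{-1/2}$ otherwise. Then $\sum_l\omega_l^2\le3$.

\underline{\em Hidden data.} All draws below are independent. For $0\le j\le M+1$, draw $W_j^+,W_j^-\sim\mathsf W_\rho$ and put $U_j^\pm:=U(W_j^\pm)$. For each \emph{layer} $1\le j\le M+1$, draw $I_j$ uniformly from $\{1,\dots,n_0\}$. For $1\le i\le n_0$, define
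\[
(Z'_{j,i},Z''_{j,i}):=R_{j,i}+\sigma\Gamma_{j,i}\in\bS^m\times\bS^m .
\]
Here every $\Gamma_{j,i}$ is standard Gaussian, and so is $R_{j,i}$ for $i\ne I_j$. The remaining term is
\[
R_{j,I_j}:=\Big(\frac{W_{j-1}^++W_{j-1}^-}{\sqrt2},\ \frac{W_j^+-W_j^-}{\sqrt2}\Big).
\]
Put $A'_{j,i}:=\frac2m(Z'_{j,i}+\sqrt\rho\,I)$ and $A''_{j,i}:=\frac2mZ''_{j,i}$. Apart from the noise, $A'_{j,I_j}$ is $U_{j-1}^++U_{j-1}^-$ and $A''_{j,I_j}$ is $U_j^+-U_j^-$. Layer $M+1$ only simplifies the notation and does not enter the instance.

\underline{\em The linear part.} Let $n=Mn_0+1$, $\cY=\Delta_n$ and $g\equiv0$. One component of $c$ is zero. For $j=(s-1)K+l$ with $1\le s\le N$ and $1\le l\le K$, the other components are
\begin{equation}\label{eq:rows}
c_{j,i}(X):=BK\Big(\frac{\ip{A'_{j,i}}{X_{s,l-1}}}{\omega_{l-1}}-\frac{\ip{A''_{j,i}}{X_{s,l}}}{\omega_l}\Big).
\end{equation}

\underline{\em The smooth part.} Define
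\begin{gather}
u_s(X):=\ip{U^+_{(s-1)K}}{X_{s,0}},\qquad v_s(X):=\ip{U^+_{sK}}{X_{s,K}}-\tau\sqrt{1+\|X_{s,K}\|^2},\notag\\
h(X):=\tfrac12\|X\|^2+C_1\sum_{s=1}^N\chi\big(v_s(X)/2\big)-F\big(u(X),v(X)\big).\label{eq:h}
\end{gather}

\begin{lemma}\label{lem:good}
With probability at least $0.99$, the following event $\mathcal E$ holds. For all indices:
\begin{itemize}
\item[(i)] $\big|\|U_j^\pm\|^2-1\big|\le\tau$ and $0\le\ip{U_j^+}{U_j^-}\le\tau$;
\item[(ii)] $\|A'_{j,i}\|\le2$ and $\|A''_{j,i}\|\le2$;
\item[(iii)] $\|A'_{j,I_j}-(U_{j-1}^++U_{j-1}^-)\|\le\tau$ and $\|A''_{j,I_j}-(U_j^+-U_j^-)\|\le\tau$;
\item[(iv)] $|\ip{A'_{j,i}}{U_{j-1}^+}|\le\tau$ and $|\ip{A''_{j,i}}{U_j^+}|\le\tau$ whenever $i\ne I_j$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:good}. \end{proof}

\subsection{Location of the stationary points.}
\begin{lemma}\label{lem:class}
There are absolute constants $L_0\ge4$ and $\Delta_0$ such that, on $\mathcal E$, Assumptions~\ref{as:1} and~\ref{as:2} hold with $x_1=0$, $L=L_0$, $G=3BK^{3/2}$ and $\Delta_q=\Delta_0N$.
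\end{lemma}
\begin{proof}
The $2N$ functions $u_s,v_s$ depend on distinct blocks. Their gradients have norm at most $2$, and their Hessians have norm at most $\tau$. By Lemma~\ref{lem:F}, the function $C_1\sum_s\chi(v_s/2)-F(u,v)$ has bounded partial derivatives and a bounded Hessian. The chain rule gives $L_0$. The value of $G$ follows from (ii) and $\omega_l\ge K^{-1/2}$. Finally, $q(0)\le C_1N+C_0$ and $q\ge-C_0$.
\end{proof}

\begin{lemma}\label{lem:stat}
On $\mathcal E$, if $X\succeq0$ and $\operatorname{dist}(0,\partial q(X))\le1$, then $v_s(X)\ge1$ for every $s$.
\end{lemma}
\begin{proof}
Write $q=h+P$, where $P:=\max\{0,\max_{j,i}c_{j,i}\}+r$ is nonnegative and sublinear. There is a $\zeta$ with $\|\zeta\|\le1$ and $\zeta-\nabla h(X)\in\partial P(X)$.

\emph{Step 1: $P(X)\le B$.} Put $\theta_s:=-\frac12C_1\chi'(v_s/2)\in[0,C_1]$. Let $X^\circ\succeq0$ have the blocks $\theta_sU^+_{sK}$ in positions $(s,K)$ and be zero elsewhere. By~\eqref{eq:h} and Lemma~\ref{lem:F},
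\[
\|\nabla h(X)-(X-X^\circ)\|\le2C_0+C_1\tau\sqrt N\le2C_0+1 .
\]
Only the layers $j=sK$ involve the nonzero blocks of $X^\circ$. In these layers, $c_{j,I_j}(X^\circ)\le0$ by (i) and (iii), and $c_{j,i}(X^\circ)\le BKC_1\tau\le1$ for $i\ne I_j$ by (iv). The subgradient inequality now gives
\[
1\ge P(X^\circ)\ge P(X)+\|X-X^\circ\|^2-(2C_0+2)\|X-X^\circ\| .
\]
Hence $P(X)\le B$ and $\|X-X^\circ\|\le2C_0+3$. In particular, every block of $X$ has norm at most $C$.

\emph{Step 2: a chain of inequalities.} Suppose that $s$ is the first index with $v_s<1$. Put
\[
z_l:=\ip{U^+_{(s-1)K+l}}{X_{s,l}}/\omega_l\ge0 .
\]
For $j=(s-1)K+l$ we have $c_{j,I_j}(X)\le B$. Together with (iii) and~\eqref{eq:key}, this yields $z_{l-1}-z_l\le1/K+C\tau\sqrt K$. Moreover, $v_s<1$ gives $z_K\le1+C\tau$. Therefore $0\le z_l\le3$ for all $l$. In particular $u_s=z_0\in[0,3]$.

\emph{Step 3: a descent direction.} Let $V\succeq0$ have the blocks $\omega_lU^+_{(s-1)K+l}$ in positions $(s,l)$, $0\le l\le K$, and be zero elsewhere. Then $\|V\|\le2$. Properties (i), (iii) and (iv) give $P(V)\le8BK\tau\le1$. By sublinearity,
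\[
\ip{\zeta-\nabla h(X)}V\le P(X+V)-P(X)\le1,\qquad\text{so}\qquad\ip{\nabla h(X)}V\ge-3 .
\]
Along $V$, only $u_s$ and $v_s$ change among the variables $u,v$, and both grow at rate at least $1/2$. Since $\chi(v_{s'})=0$ for $s'<s$, we have $\partial F/\partial u_s=26\chi(v_s)$. Lemma~\ref{lem:F} and~\eqref{eq:C1} give
\[
\tfrac12C_1\chi'(v_s/2)-\partial F/\partial v_s\le-26(1-\chi(v_s)).
\]
Also $\ip XV=\sum_l\omega_l^2z_l\le9$. Thus $\ip{\nabla h(X)}V\le9-13=-4$, a contradiction.
\end{proof}

\subsection{Bound on the progress of an algorithm.}
In this subsection we do not condition on $\mathcal E$. We regard an algorithm as defined for all sequences of answers, and make it output $0$ if it would exceed its budget.

\begin{lemma}\label{lem:prog}
Let $\widehat X$ be the output of a deterministic $(Q,T)$-algorithm with $T<M$. Then $v_N(\widehat X)<0$ with probability at least $0.99$.
\end{lemma}
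\begin{proof}
For $1\le t\le T+1$, \emph{phase $t$} begins after batch $t-1$ has been answered. It contains the subsequent dual calls, and it ends when batch $t$ is submitted. Phase $T+1$ ends when the output is submitted.

Call a point $X$ submitted in phase $t$ \emph{admissible} if
\[
\ip{U^+_{sK}}{X_{s,K}}\le\tau\|X_{s,K}\|\qquad\text{for all $s$ with }sK\ge t .
\]
Then $v_s(X)<0$ for these $s$. Since $NK\ge T+1$, it suffices to show that the output is admissible.

Let $\mathcal V_j^t\subseteq\R^{n_0}$ be the span of the layer-$j$ parts of all vectors $y$ in batches $1,\dots,t$. Let $\ell_j^t$ be the squared norm of the projection of $e_{I_j}$ onto $\mathcal V_j^t$. Call batch $t$ \emph{admissible} if $\ell_j^t\le1/p$ for all $j>t$.

\emph{Step 1: a modified run.} Let $h_t$ be obtained from $h$ by replacing $\chi(v_s)$ and $\chi(v_s/2)$ with $1$ whenever $sK\ge t$. If $s_0$ is the first such index, the terms of~\eqref{eq:F} with $s>s_0$ then vanish. Since $(s_0-1)K<t$, the function $h_t$ depends only on the matrices $W_j^+$ with $j<t$. It agrees with $h$ near every admissible point of phase $t$.

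In the \emph{modified run}, calls submitted in phase $t$ are answered with $h_t$ in place of $h$. This run is also halted just before an inadmissible batch would be answered. It coincides with the true run until an inadmissible point or batch is submitted. We bound the probability of that event in the modified run.

\emph{Step 2: the information on one matrix.} Fix $t\le T+1$ and cut the modified run at the end of phase $t$. Fix one matrix $W=W_j^\pm$ with $t\le j\le M$. Condition on all draws except $W$ and the noise $\Gamma$. The array $Z$ of all $Z'_{j',i}$ and $Z''_{j',i}$ then has the form $b+EW+\sigma\Gamma$. The isometry $E$ places $W/\sqrt2$ in the position of $Z'_{j+1,I_{j+1}}$ and $\pm W/\sqrt2$ in the position of $Z''_{j,I_j}$.

The functions $h_1,\dots,h_t$ and the halting criterion are now fixed, and all answers are affine in $Z$. Hence the run is a measurement rule for $Z$.

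View each of the arrays $(Z'_{j',i})_i$ and $(Z''_{j',i})_i$ as an element of $\R^{n_0}\otimes\bS^m$. By~\eqref{eq:rows}, the measured span is contained in an orthogonal sum, over these arrays, of spaces
\[
\R^{n_0}\otimes\mathcal U+\mathcal V_{j'}^{t'}\otimes\bS^m .
\]
Here $\mathcal U$ is spanned by the relevant blocks of the dual query points, so $\dim\mathcal U\le Q$. The index $t'<t$ is that of the last answered batch, with $\mathcal V_{j'}^0=\{0\}$. The projection onto this space, compressed to $e_{I_{j'}}\otimes\bS^m$, has trace
\[
p-(1-\ell_{j'}^{t'})(p-\dim\mathcal U)\le Q+p\,\ell_{j'}^{t'} .
\]
For $j'\in\{j,j+1\}$ this is at most $Q+1$, because $j'>t'$ and every answered batch is admissible. Thus Lemma~\ref{lem:meas} applies with $k=Q+1$, and our parameters give $\delta\le C\Theta^{-7/2}$. This holds for all values of the draws on which we conditioned.

\emph{Step 3: inadmissible points.} Fix $s$ with $sK\ge t$, and fix $i\le Q+1$. Let $\bar X$ be the normalized block $(s,K)$ of the $i$-th point of phase $t$. Put $\bar X=0$ if this block is zero or the point does not exist. By~\eqref{eq:U},
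\[
\ip{U^+_{sK}}{\bar X}\le\sqrt2\,\ip{W^+_{sK}}{\bar X}/m+\sqrt{\rho/m}.
\]
The right side is at most $\tau$ unless $\ip{W^+_{sK}}{\bar X}>\sqrt m$. By Lemma~\ref{lem:meas}(b), this has probability at most $\delta+CQ/(\sigma^2m)$.

\emph{Step 4: inadmissible batches.} Replace the matrices $W_j^\pm$, $t\le j\le M$, one at a time by standard Gaussian matrices. By Lemma~\ref{lem:meas}(a), this changes the joint law of the transcript and the indices $(I_j)$ by at most $2M\delta$.

After the replacement, the matrices $(W_j^+\pm W_j^-)/\sqrt2$, $t\le j\le M$, are independent standard Gaussians. In each layer $j$ with $t<j\le M$, row $I_j$ is therefore distributed like the decoys and is independent of all other rows. So the indices $(I_j)_{t<j\le M}$ are independent of $Z$ and $h_1,\dots,h_t$ jointly.

Now remove the halting criterion. This can only increase the probability that an inadmissible batch $t$ is submitted. For $t<j\le M$, the space $\mathcal V_j^t$ is then independent of $I_j$ and has dimension at most $Q$. Hence $\E\ell_j^t\le Q/n_0$. By Markov's inequality, the modified run with the original Wishart matrices submits an inadmissible batch $t$ with probability at most $2M\delta+MQp/n_0$.

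Summing over the at most $M$ phases bounds the total probability by
\[
M\Big[(Q+1)N\Big(\delta+\frac{CQ}{\sigma^2m}\Big)+2M\delta+\frac{MQp}{n_0}\Big]\le C\Theta^{-1/2}\le0.01 .\qedhere
\]
\end{proof}

\subsection{The primal gradient complexity.}
\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa,C_3>0$ with the following property. Let $L,G,\Delta_q>0$ and $0<\eps\le\kappa\min\{G,\sqrt{L\Delta_q}\}$, and put
\[
T_\eps:=L\Delta_q\,G^{2/3}\eps^{-8/3}.
\]
For every integer $Q\ge1$ there are $D,n\le(C_3(Q+T_\eps))^{C_3}$ such that the following holds. Let $\bX=\bS^D$, let $r$ be the indicator of the PSD cone, and let $\cY=\Delta_n$, $g\equiv0$ and $x_1=0$. For every randomized $(Q,T)$-algorithm with $T\le\kappa T_\eps$, there is a bilinear instance satisfying Assumptions~\ref{as:1} and~\ref{as:2} on which the output is $\eps$-NS with probability at most $1/10$.
\end{theorem}
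\begin{proof}
Take
\[
N=\big\lfloor L\Delta_q/(L_0\Delta_0\eps^2)\big\rfloor,\qquad K=\big\lfloor(G/(3B\eps))^{2/3}\big\rfloor .
\]
For small $\kappa$, both are positive and $\kappa T_\eps<M\le CT_\eps$. The dimensions therefore have the stated size. Replace $\Phi(X,y)$ by
\[
(L_0\eps^2/L)\,\Phi\big(LX/(L_0\eps),y\big).
\]
This preserves the cone and multiplies primal gradients by $\eps$. By Lemma~\ref{lem:class}, the new instance satisfies both assumptions on $\mathcal E$.

Return to the units of the original instance. By~\eqref{eq:weak}, an $\eps$-NS output $\widehat X$ lies within $1/L_0\le1/4$ of a point that has a subgradient of norm at most $1$. On $\mathcal E$ the function $v_N$ is $2$-Lipschitz, so Lemma~\ref{lem:stat} gives $v_N(\widehat X)\ge1/2$. By Lemma~\ref{lem:prog}, this has probability at most $0.01$ for each value of the random seed. Averaging over the seed, the success probability conditional on $\mathcal E$ is at most $0.01/0.99$. Some instance in $\mathcal E$ has no larger success probability.
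\end{proof}

\section{A matching deterministic method.}\label{sec:det}
At an iterate $x_k$, let $A$ be the Jacobian of $\phi$ at $x_k$, and define the convex model
\begin{equation}\label{eq:model}
q_k(x):=\max_{y\in\cY}\big\{\ip y{\phi(x_k)+A(x-x_k)}-g(y)\big\}+r(x).
\end{equation}
It satisfies $|q_k(x)-q(x)|\le\frac L2\|x-x_k\|^2$ on $\dom r$. A primal call at $(x_k,y)$ returns $A^*y$, and any two rows of $A$ are within $2G$ of each other.

\subsection{A solver for the sub-problem.}
Let $\mathcal X$ be a nonempty compact convex subset of $\{\|x\|\le R\}$, and let $\mathcal Z:=\mathcal X\times\cY$. Consider
\[
S(x,y):=\bar r(x)+\ip y{Ax}-\bar g(y),
\]
where $\bar r$ and $\bar g$ are known, finite, convex and lower semicontinuous on $\mathcal X$ and $\cY$.

We follow the principle of~\cite{KOS} that every step either makes progress or improves a model of $A$. We organize the steps as a level method~\cite{LNN}; see~\cite{Log} for other level methods with stable centers. The potential below comes from the pathwise form of Doob's inequality~\cite{ABPST}.

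\begin{proposition}\label{prop:game}
Suppose that a matrix $\widehat A$ is known such that the rows of $A-\widehat A$ have norm at most $\bar G$. For $0<\eta\le\bar GR$, a deterministic method finds a point of $\mathcal Z$ with duality gap at most $\eta$ using $O((\bar GR/\eta)^{2/3}\ln n)$ products $Ax$ and $A^*y$, with $y\in\cY$.
\end{proposition}
\begin{proof}
For $z=(x,y)$ and $z'=(x',y')$, put $\mathcal G(z,z'):=S(x,y')-S(x',y)$. The duality gap of $z$ is $\max_{z'}\mathcal G(z,z')$. Define $\delta$ by $\eta=4\delta^3\bar GR$. Write $\bar y_i:=y_i+1/n$, and let
\begin{align*}
\mathsf d(z,z')^2&:=\|x-x'\|^2/R^2+\textstyle\sum_i(\sqrt{\bar y_i}-\sqrt{\bar y'_i})^2,\\
\Omega_w(z)&:=\|x\|^2/R^2+\textstyle\sum_i\big[\bar y_i\ln\bar y_i+\bar y_i\ln(w_i\vee\bar y_i)-(w_i\vee\bar y_i)\big],
\end{align*}
where $\vee$ is the maximum.

\emph{The method.} Start with $\mathcal K_1=\mathcal Z$ and $w^0=(1/n,\dots,1/n)$. While $\mathcal K_t$ is nonempty, set
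\[
z^t=(x^t,y^t):=\argmin_{\mathcal K_t}\Omega_{w^{t-1}},\qquad w^t:=w^{t-1}\vee\bar y^t,\qquad\mathcal B_t:=\{z\in\mathcal Z:\mathsf d(z,z^t)\le\delta\}.
\]
The set $\mathcal B_t$ is compact and convex. Compute $Ax^t$ and $A^*y^t$. With $\Xi:=A-\widehat A$, these two products determine the function
\[
\widehat{\mathcal G}(z,z'):=\mathcal G(z,z')-\ip{y'-y^t}{\Xi(x-x^t)}+\ip{y-y^t}{\Xi(x'-x^t)} .
\]
It is convex-concave and antisymmetric. By the minimax theorem, some $z\in\mathcal B_t$ has $\widehat{\mathcal G}(z,\cdot)\le0$ on $\mathcal B_t$. Compute $Ax$ and $A^*y$, which determine $\mathcal G(z,\cdot)$. There are two cases.
\begin{itemize}
\item \emph{Cut.} If $\mathcal G(z,\cdot)<\eta$ on $\mathcal B_t$, put $\mathcal K_{t+1}:=\{z'\in\mathcal K_t:\mathcal G(z,z')\ge\eta\}$ and increase $t$.
\item \emph{Update.} Otherwise, pick $z'\in\mathcal B_t$ with $\mathcal G(z,z')\ge\eta$ and compute $Ax'$. Make $\widehat A$ equal to $A$ on the span of $x-x^t$ and $x'-x^t$, and leave it unchanged on the orthogonal complement. Then choose $z$ again.
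\end{itemize}
When $\mathcal K_t$ becomes empty, the minimax theorem gives a convex combination of the cut functions $\mathcal G(z,\cdot)$ that is at most $\eta$ on $\mathcal Z$. By convexity, the same combination of the cut points has gap at most $\eta$.

\emph{Number of cuts.} The last two terms in the bracket defining $\Omega_w$ form a convex $C^1$ function of $\bar y_i$, with derivative $\ln(w_i\vee\bar y_i)$. So $\Omega_{w^t}$ and $\Omega_{w^{t-1}}$ have the same value and gradient at $z^t$. We use the optimality of $z^t$ on $\mathcal K_t\supseteq\mathcal K_{t+1}$ and the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Since $z^{t+1}\notin\mathcal B_t$, they give
\[
\Omega_{w^{t+1}}(z^{t+1})=\Omega_{w^t}(z^{t+1})\ge\Omega_{w^t}(z^t)+\mathsf d(z^{t+1},z^t)^2\ge\Omega_{w^t}(z^t)+\delta^2 .
\]
The entries of $\bar y^t$ and $w^t$ lie in $[1/n,2]$, the entries of $\bar y^t$ sum to $2$, and $w^1=\bar y^1$. Hence $\Omega_{w^t}(z^t)\le4-\|w^t\|_1$ and $\Omega_{w^1}(z^1)\ge-2-4\ln n$. It follows that
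\begin{equation}\label{eq:H}
(t-1)\delta^2+\|w^t\|_1\le H:=6+4\ln n .
\end{equation}

\emph{Number of updates.} At an update we have $\mathcal G(z,z')-\widehat{\mathcal G}(z,z')\ge\eta$. So there are $\tilde x\in\{x,x'\}$ and $\tilde y\in\{y,y'\}$ with
\[
|\ip{\tilde y-y^t}{\Xi(\tilde x-x^t)}|\ge2\delta^3\bar GR .
\]
Let $e$ be the unit vector along $\tilde x-x^t$, and put $\pi_i:=\sqrt{\tilde y_i+1/n}-\sqrt{\bar y_i^t}$. Then $\|\tilde x-x^t\|\le\delta R$, $\|\pi\|\le\delta$ and $\tilde y_i-y_i^t=2\sqrt{\bar y^t_i}\,\pi_i+\pi_i^2$. Updates never increase the norms of the rows $\Xi_i$. Therefore
\[
2\delta^2\bar G\le2\delta\Big(\sum_i\bar y_i^t\ip{\Xi_i}e^2\Big)^{1/2}+\delta^2\bar G,\qquad\text{so}\qquad\sum_i\bar y_i^t\ip{\Xi_i}e^2\ge\frac{\delta^2\bar G^2}4 .
\]
The update lowers each $\|\Xi_i\|^2$ by at least $\ip{\Xi_i}e^2$. Let $w$ be the last weight vector, which exists by~\eqref{eq:H} and dominates every $\bar y^t$. The quantity $\sum_iw_i\|\Xi_i\|^2$ starts at no more than $H\bar G^2$ and drops by at least $\delta^2\bar G^2/4$ per update. So there are at most $4H/\delta^2$ updates and $1+H/\delta^2$ cuts. Each costs $O(1)$ products.
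\end{proof}

\subsection{The gradient complexity of the method.}
\begin{theorem}\label{thm:det}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\eps\le\min\{G,\sqrt{L\Delta_q}\}$. A deterministic method finds an $\eps$-NS point of~\eqref{eq:main} with $O(L\Delta_qG^{2/3}\eps^{-8/3}\ln n)$ primal and dual calls.
\end{theorem}
\begin{proof}
Put $R:=\eps/(2L)$ and $\eta:=LR^2/4$. Let $x_{k+1}$ minimize $q_k+\frac L2\|\cdot-x_k\|^2$ to accuracy $\eta$ on the ball of radius $R$ around $x_k$. Output $x_k$ as soon as $q(x_{k+1})>q(x_k)-\eta$. One dual call evaluates $q$, and there are at most $1+\Delta_q/\eta$ steps.

Suppose that $x_k$ is at distance $s>R$ from $\hat x:=\prox(q,x_k,1/(2L))$. The function $q+L\|\cdot-x_k\|^2$ is $L$-strongly convex, so its value at $\hat x$ is at most $q(x_k)-Ls^2/2$. By convexity, its value at distance $R$ along $[x_k,\hat x]$ is at most $q(x_k)-2\eta$. Since
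\[
q\le q_k+\tfrac L2\|\cdot-x_k\|^2\le q+L\|\cdot-x_k\|^2,
\]
we get $q(x_{k+1})\le q(x_k)-\eta$. Thus the output is $\eps$-NS.

To compute $x_{k+1}$, apply Proposition~\ref{prop:game} with accuracy $\eta/2$ and $\bar G=3G$, starting from the matrix $\widehat A$ whose rows all equal $\nabla\phi_1(x_k)$. Primal calls supply $A^*y$. Difference quotients of $\phi$ supply $Av$ to any prescribed accuracy, and we make these answers consistent as follows.

Let $\iota:=\min\{G,\eta/(4R)\}$. Keep an orthonormal basis $e_1,e_2,\ldots$ of the span of the vectors $v$ requested so far. When $e_j$ is added, compute $Ae_j$ within $\iota2^{-j-1}$ in $\ell_\infty$. Within the same distance of this estimate, choose $a_j$ with $\ip y{a_j}=\ip{A^*y}{e_j}$ for all $y$ requested so far. This is possible because $Ae_j$ qualifies. Answer each request using the matrix that maps every current $e_j$ to $a_j$ and equals $A$ on the orthogonal complement.

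All answers are then exact for the final such matrix, whose rows are within $\iota$ of those of $A$. This changes $S$ by at most $\iota R\le\eta/4$, so the total error is at most $\eta$. Each step costs $O((G/\eps)^{2/3}\ln n)$ calls.
\end{proof}

Taking $Q=\lceil T_\eps\rceil$ in Theorem~\ref{thm:lower} gives the following conclusion.

\begin{corollary}
For $\eps$ as in Theorem~\ref{thm:lower} and dimensions up to a sufficiently large fixed power of $T_\eps$, the randomized oracle complexity of~\eqref{eq:main} is $\Omega(T_\eps)$ and $O(T_\eps\ln T_\eps)$. The same holds for bilinear instances over the PSD cone.
\end{corollary}

\section{Regularizers for which the lower bound fails.}\label{sec:rand}
In this section Assumptions~\ref{as:1} and~\ref{as:2} hold and $0<\eps\le\min\{G,\sqrt{L\Delta_q}\}$. Put $R:=\eps/(2L)$ and $\beta:=3L$, and let $x_k^+$ minimize $q_k+\frac\beta2\|\cdot-x_k\|^2$. The next lemma follows the analysis of Davis and Drusvyatskiy~\cite{DD}.

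\begin{lemma}\label{lem:outer}
Let $x_{k+1}\in\dom r$ satisfy $\|x_{k+1}-x_k^+\|\le R/100$ for each $k$. Then $\|x_{k+1}-x_k\|\le R/4$ for some $k=O(L\Delta_q\eps^{-2})$, and any such $x_k$ is $\eps$-NS.
\end{lemma}
\begin{proof}
Let $\hat x:=\prox(q,x_k,1/(2L))$, $s:=\|\hat x-x_k\|$ and $s^+:=\|\hat x-x_k^+\|$. Strong convexity of both proximal problems gives
\[
q(\hat x)+Ls^2+\tfrac L2(s^+)^2\le q(x_k^+)+L\|x_k^+-x_k\|^2\le q(\hat x)+2Ls^2-\tfrac{3L}2(s^+)^2 .
\]
Thus $s^+\le s/\sqrt2$. If $\|x_{k+1}-x_k\|\le R/4$, then $s\le0.26R+s/\sqrt2$, and so $s\le R$.

Otherwise $s+s^+\ge0.24R$. Then $s\ge0.14R$ and $\|x_{k+1}-\hat x\|\le0.8s$. Hence $\min_x\{q(x)+L\|x-x_k\|^2\}$ drops by at least $0.36Ls^2\ge LR^2/150$ when $k$ increases by one. Its total decrease is at most $\Delta_q$.
\end{proof}

The dual of the problem defining $x_k^+$ is to minimize over $\cY$ the function
\begin{align*}
\mathcal D(y)&:=g(y)-\ip y{\phi(x_k)}+\varphi(A^*y),\quad\text{where}\\
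\varphi(v)&:=\max_x\big\{-\ip v{x-x_k}-r(x)-\tfrac\beta2\|x-x_k\|^2\big\}.
\end{align*}
Let $x(y)$ be the maximizer for $v=A^*y$. It costs one primal call. Strong convexity in $x$ and strong duality give
\begin{equation}\label{eq:dual}
\tfrac\beta2\|x(y)-x_k^+\|^2\le\mathcal D(y)-\min\nolimits_\cY\mathcal D .
\end{equation}

\subsection{No regularizer.}
\begin{theorem}\label{thm:zero}
Let the instance be bilinear and $r\equiv0$. With probability at least $0.9$, a randomized method finds an $\eps$-NS point using $O\big(L\Delta_q\eps^{-2}\ln(2G/\eps)+G^2\eps^{-2}\ln n\big)$ primal and dual calls.
\end{theorem}
\begin{proof}
Write $c(x)=A_0x+b$. Let $S$ be a $k_0\times d$ matrix with independent $N(0,1/k_0)$ entries. For bounded $\mathcal T\subset\R^d$ and a standard Gaussian $z$, the matrix deviation inequality~\cite[Theorem 9.1.1]{Ver} states that
\[
\E\sup_{v\in\mathcal T}\big|\|Sv\|-\|v\|\big|\le Ck_0^{-1/2}\,\E\sup_{v\in\mathcal T}|\ip zv| .
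\]
Take $\mathcal T=A_0^*(\Delta_n-\Delta_n)$, for which the last expectation is at most $CG\sqrt{\ln n}$. With $k_0=O(G^2\eps^{-2}\ln n)$, the supremum on the left is at most $\theta:=\eps/600$ with probability at least $0.9$. Assume this event, and compute $SA_0^*$ once, with $k_0+1$ dual calls.

At each outer step, start from any $y^0\in\cY$ and run the iteration of~\cite{PW}:
\[
y^{t+1}\in\argmin_{y\in\cY}\ g(y)-\ip{c(x(y^t))}y+\|SA_0^*(y-y^t)\|^2/\beta .
\]
With $v:=A_0^*(y-y^t)$, this objective equals $\mathcal D(y)-\|v\|^2/(2\beta)+\|Sv\|^2/\beta$ up to a constant. Each of $\|v\|^2$ and $\|Sv\|^2$ is at most twice the other plus $2\theta^2$. Therefore
\[
\mathcal D(y^{t+1})\le\mathcal D(y)+\frac{3\|A_0^*(y-y^t)\|^2}{2\beta}+\frac{3\theta^2}\beta\qquad\text{for all }y\in\cY .
\]
Let $y^*$ minimize $\mathcal D$ and put $\epsilon_t:=\mathcal D(y^t)-\mathcal D(y^*)$. By~\eqref{eq:dual}, $\|A_0^*(y^t-y^*)\|^2\le2\beta\epsilon_t$. Taking $y=y^*$ gives $\epsilon_1\le CG^2/\beta$. Taking $y=y^t+(y^*-y^t)/6$ gives
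\[
\epsilon_{t+1}\le\tfrac{11}{12}\epsilon_t+3\theta^2/\beta .
\]
After $O(\ln(2G/\eps))$ iterations, $\epsilon_t\le40\theta^2/\beta$, and~\eqref{eq:dual} yields $\|x(y^t)-x_k^+\|\le R/100$. Lemma~\ref{lem:outer} finishes the proof.
\end{proof}

The exponent $2$ is optimal. If $r$, $g$ and $c$ vanish, an $\eps$-NS point has $\|\nabla h\|\le2\eps$ by~\eqref{eq:weak}. Finding such a point takes $\Omega(L\Delta_q\eps^{-2})$ randomized calls in polynomial dimension~\cite{CDHS}.

\subsection{Separable regularizers.}
Let $\bX=\R^d$ and $r(x)=\sum_jr_j(x_j)$. This covers boxes, the nonnegative orthant and the $\ell_1$ norm. We use a form of precision sampling~\cite{AKO}.

\begin{lemma}\label{lem:sketch}
Let $0<\delta\le1$, and let $\psi_1,\dots,\psi_d$ be $C^1$ functions with $\psi_j(0)=0$ and $|\psi_j'(t)|\le|t|$. There is a random matrix $S$ with $O(\delta^{-4}\ln^2(2d))$ rows and an estimator with the following property. For each fixed $v$ with $\|v\|\le1$, the estimator recovers $\sum_j\psi_j(v_j)$ from $Sv$ within $\delta$, with probability at least $0.8$. It tolerates errors in $Sv$ below a known positive threshold that depends on the random draw.
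\end{lemma}
\begin{proof} See Appendix~\ref{app:sketch}. \end{proof}

\begin{theorem}\label{thm:sep}
Let $r$ be separable. With probability at least $0.9$, a randomized method finds an $\eps$-NS point of~\eqref{eq:main} using $O(L\Delta_q\eps^{-2})$ primal calls. Its number of dual calls is polynomial in $L\Delta_q\eps^{-2}$, $G/\eps$ and $\ln(nd)$.
\end{theorem}
\begin{proof}
At an outer step, query $a:=\nabla\phi_1(x_k)$. Write $A^*y=a+2Gv(y)$, where $v$ is affine and $\|v(y)\|\le1$ on $\Delta_n$. The function $\varphi$ is separable and convex, with a $(1/\beta)$-Lipschitz gradient. Hence
\[
\varphi(A^*y)=\varphi(a)+\ip{\nabla\varphi(a)}{A^*y-a}+\frac{4G^2}\beta\Psi(y),\qquad\Psi(y):=\sum_j\psi_j(v_j(y)),
\]
for known convex functions $\psi_j$ with $\psi_j(0)=\psi'_j(0)=0$ and $1$-Lipschitz derivatives. One difference quotient gives the linear term for all $y$, to any accuracy. By~\eqref{eq:dual}, it suffices to estimate $\Psi$ uniformly within $2\delta$, where $\delta=\eps^2/(CG^2)$. We can then minimize the resulting estimate of $\mathcal D$ and compute $x(y)$ with a second primal call.

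Put $k_1:=\lceil1/\delta\rceil$, and let $\tilde y$ be the empirical distribution of $k_1$ independent samples from $y$. Then $0\le\E\Psi(\tilde y)-\Psi(y)\le1/(2k_1)$. So it is enough to estimate $\Psi$ within $\delta$ at the at most $n^{k_1}$ possible values of $\tilde y$.

Difference quotients along the rows of $S$ give $Sv(y)$ for all $y$ at once. Take the median of $O(k_1\ln n+\ln(2L\Delta_q\eps^{-2}))$ independent estimates from Lemma~\ref{lem:sketch}, drawn afresh at each step. A union bound over the values of $\tilde y$ and over the steps in Lemma~\ref{lem:outer} gives the claim.
\end{proof}

\section{Extensions and discussions.}\label{sec:ext}
\subsection{The nuclear norm.}
Theorem~\ref{thm:lower} also holds when $r$ is a sufficiently large multiple $\Lambda$ of the nuclear norm on $\bS^D$. To see this, replace $h$ by $h-\Lambda\tr X$ in the unscaled instance. The indicator of the cone is thereby replaced by $2\Lambda\tr X_-$, where $X_-\succeq0$ is the negative part of $X$. Lemmas~\ref{lem:class} and~\ref{lem:prog} are unaffected.

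If $X_-\ne0$, the derivative of the new objective along $X_-/\|X_-\|$ is at most $C(\sqrt N+K^{3/2})-2\Lambda$. This is below $-1$ when $\Lambda\ge C(\sqrt N+K^{3/2})$. So every point with a subgradient of norm at most $1$ is PSD. At such a point the new objective touches $q$ from below. Its subgradients therefore belong to $\partial q$, and Lemma~\ref{lem:stat} applies.

\subsection{Stronger oracles and weak convexity.}
The proof of Lemma~\ref{lem:prog} is unchanged if dual calls also return $\nabla h(x)$ and primal calls accept all $y\in\R^n$. The expensive operation is thus multiplication by the adjoint of the coupling matrix.

In the setting of~\cite{Zhao}, where $\Phi(\cdot,y)$ is $\gamma$-weakly convex and $L_{xx}$-smooth, we may apply Theorem~\ref{thm:lower} with $L=\gamma$. This gives the primal gradient lower bound $\Omega(\gamma\Delta_qL_{xy}^{2/3}\eps^{-8/3})$ for all $L_{xx}\ge\gamma$ and $L_{yy}\ge0$.

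\section{Conclusion and future work.}\label{sec:concl}
We have determined the randomized complexity of~\eqref{eq:main} in polynomial dimension up to one logarithm. For bilinear instances, a known semidefinite constraint changes its exponent from $2$ to $8/3$.

Several questions are not settled here. We do not determine the total randomized complexity when $r\equiv0$ and $c$ is nonlinear, or when $r$ is separable. Our upper bounds do not exploit $\gamma\ll L_{xx}$ and do not cover $L_{yy}>0$. Finally, we make no claim about running time. In particular, the method of Theorem~\ref{thm:sep} uses an exponentially large enumeration, and an efficient version would be of interest.

\appendix
\section{Proof of Lemma~\ref{lem:meas}.}\label{app:meas}
By Gram--Schmidt orthogonalization, we may assume that the measured vectors are orthonormal. Let $\E_0$ denote expectation over transcripts when $Z=b+\sigma\Gamma$. Put
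\[
a:=E^*\Pi(Z-b)/\sigma,\qquad J:=E^*\Pi E .
\]
Both are functions of the transcript, and $0\preceq J\preceq I$ and $\tr J\le k$. Given the past, each new answer carries fresh Gaussian noise. So the transcript for $Z=b+\sigma(E\mu+\Gamma)$ has likelihood ratio
\[
\mathcal L(\mu)=\exp\big(\ip a\mu-\tfrac12\ip\mu{J\mu}\big).
\]
For a standard Gaussian $\nu\in\bS^m$,
\begin{equation}\label{eq:mix}
\E_\nu\mathcal L(t\nu)=\det(I+t^2J)^{-1/2}\exp\big(\tfrac12t^2\ip a{(I+t^2J)^{-1}a}\big).
\end{equation}
This has mean $1$ under $\E_0$. Taking $t=1$, as in the method of mixtures~\cite{PKL}, we obtain
\begin{equation}\label{eq:score}
\E_0e^{\|a\|^2/4}\le e^{k/2}.
\end{equation}

\emph{Part (a).} We use Lindeberg's replacement method. Put $t:=1/(\sigma\sqrt\rho)$ and $\alpha^2:=4k+16\ln\rho$. If $t\alpha>1/6$, then $\delta\ge1$ for a large $C$ and there is nothing to prove. So assume $t\alpha\le1/6$, which implies $t\le1/2$.

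Replace the $\rho$ summands of $W$ one at a time by standard Gaussians. At each replacement, condition on the other summands and absorb them into $b$. The total variation cost of one replacement is
\[
\E_0\big(\E_\nu\mathcal L(t\nu)-\E_\xi\mathcal L(t\xi)\big)_+ .
\]
If $\|a\|>\alpha$, then~\eqref{eq:mix} is at most $e^{\|a\|^2/8}\le e^{\|a\|^2/4-\alpha^2/8}$. By~\eqref{eq:score}, these transcripts contribute at most $\rho^{-2}$.

Now fix a transcript with $\|a\|\le\alpha$, and let $\zeta$ be either $\xi$ or $\nu$. The second-order Taylor polynomial of $s\mapsto\mathcal L(s\zeta)$ at $0$ has degree two in $\zeta$, so its mean is the same in both cases. The third derivative is
\[
\mathcal L(s\zeta)\big(\ell^3-3\ell\ip\zeta{J\zeta}\big),\qquad\ell:=\ip a\zeta-s\ip\zeta{J\zeta}.
\]
For $0\le s\le t$, \eqref{eq:mgf} gives $\E_\zeta\mathcal L(s\zeta)^2\le\E_\zeta e^{2s\ip a\zeta}\le C$ and $\|\ip a\zeta\|_{L^6}\le C\alpha$. Diagonalizing $J$ and using Minkowski's inequality gives $\|\ip\zeta{J\zeta}\|_{L^6}\le Ck\le C\alpha^2$. Since $s\alpha\le1$, we also have $\|\ell\|_{L^6}\le C\alpha$. By H\"older's inequality, the third derivative has absolute mean at most $C\alpha^3$.

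One replacement therefore costs at most $Ct^3\alpha^3+\rho^{-2}$. Summing over the $\rho$ replacements proves (a).

\emph{Part (b).} Suppose first that $W$ is standard Gaussian. By the form of $\mathcal L$, its posterior law is Gaussian with covariance $\Sigma=(I+\sigma^{-2}J)^{-1}$ and some mean $\hat\mu$. Comparing second moments gives $\E\|\hat\mu\|^2=\E\tr(I-\Sigma)\le k/\sigma^2$. Hence $\E\ip WX^2\le1+k/\sigma^2$.

Next, append the measurement $EX$ to the rule. This raises $\tr J$ by at most $1$, and reveals
\[
o:=\ip{Z-b}{EX}=\ip WX+\sigma\ip{E^*\Pi\Gamma}X,
\]
where $\Pi$ now refers to the extended rule. For fixed $W$, the vector $E^*\Pi\Gamma=\sum_i\ip{w_i}\Gamma E^*w_i$ is a sum of martingale differences. So $\E\|E^*\Pi\Gamma\|^2\le k+1$, and $\E(o-\ip WX)^2\le k+1$ for either law of $W$.

For Gaussian $W$, Chebyshev's inequality gives $\Pr(|o|>\beta/2)\le Ck/(\sigma\beta)^2$. Part (a), applied with $k+1$, transfers this bound to $W\sim\mathsf W_\rho$ at a cost of $\delta$, after enlarging the constant in $\delta$. Chebyshev's inequality for $o-\ip WX$ then proves (b).\qed

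\section{Proof of Lemma~\ref{lem:F}.}\label{app:F}
Write $\chi_s:=\chi(v_s)$ and $t_s:=\sum_{s'<s}\chi_{s'}$. At a given point, the set $\mathcal I:=\{s:t_s<1\}$ is an initial segment, and $\sum_{s\in\mathcal I}\chi_s\le2$. The terms of $F$ outside $\mathcal I$ vanish there together with their first two derivatives.

Since $\chi\ge0$ has a bounded second derivative, $(\chi')^2\le C\chi$. Let dots denote derivatives along a unit direction $(\dot u,\dot v)$. Then
\[
\sum_{s\in\mathcal I}|\dot\chi_s|\le\Big(\sum_{s\in\mathcal I}\chi'(v_s)^2\Big)^{1/2}\le C,\qquad\sum_{s\in\mathcal I}|\ddot\chi_s|\le C\|\dot v\|^2\le C .
\]
For $s\in\mathcal I$, the factor $b_s:=\chi(t_s)\psi(u_s)$ and its first two derivatives are therefore bounded by $C$. The product rule for $F=\sum_sb_s\chi_s$ bounds $F$, $\dot F$ and $\ddot F$. Finally,
\[
\frac{\partial F}{\partial v_s}=\chi'(v_s)\Big[b_s+\sum_{s'\in\mathcal I,\ s'>s}\chi'(t_{s'})\,\chi_{s'}\,\psi(u_{s'})\Big],
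\]
and the bracket is bounded by $C$.\qed

\section{Proof of Lemma~\ref{lem:good}.}\label{app:good}
By standard Gaussian and chi-squared tail bounds, each of the following statements fails with probability at most $C\exp(-m^{1/3}/C)$.
\begin{itemize}
\item A given vector in~\eqref{eq:U} satisfies $|\|z_l\|^2-m|\le m^{2/3}$.
\item Two given independent such vectors have inner product at most $m^{2/3}$ in absolute value.
\item A given standard Gaussian element of $\bS^m$ has norm at most $0.8m$.
\item A given standard Gaussian element of $\bS^m$ has inner product at most $\sqrt m$ in absolute value with a given independent unit matrix.
\end{itemize}
We need only polynomially many of these statements in $m$, so they hold together with probability at least $0.99$.

The first two give $|\|U_j^\pm\|^2-1|\le C(m^{-1/3}+\rho m^{-2/3})\le C/\rho$ and $0\le\ip{U_j^+}{U_j^-}\le\rho m^{-2/3}=1/\rho$. This proves (i). The third bounds the noise in each matrix by $1.6\sigma\le\tau$, which is (iii). The shift $2\sqrt\rho\,I/m$ has norm $2/\rho$. So the decoy matrices have norm at most $1.6(1+\sigma)+2/\rho$, and the others have norm at most $\sqrt2+C\tau$. This proves (ii). The fourth statement bounds the inner products in (iv) by $C(m^{-1/2}+1/\rho)\le\tau$.\qed

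\section{Proof of Lemma~\ref{lem:sketch}.}\label{app:sketch}
Put $k:=(100/\delta)^2$, and let $u_1,\dots,u_d$ be independent and uniform on $(0,1)$. Define $\tilde v_j:=v_j/\sqrt{u_j}$. With probability at least $0.975$, all $u_j\ge1/(40d)$. Markov's inequality on this event shows that $\|\tilde v\|^2\le40\ln(40d)$ with probability at least $0.95$.

Let $S_0$ have $k_2=O(k^2\ln^2(2d))$ rows and independent $N(0,1/k_2)$ entries. Bernstein's inequality then gives $\|S_0^\top S_0\tilde v-\tilde v\|_\infty\le1/(2k)$ with conditional probability at least $0.95$. Take $S:=S_0\operatorname{diag}(u_j^{-1/2})$. From a sufficiently accurate value of $Sv$, with probability at least $0.9$, we obtain $\hat v$ such that
\begin{equation}\label{eq:vhat}
|\hat v_j-v_j|\le\sqrt{u_j}/k\qquad\text{for all }j.
\end{equation}
The estimate is $\sum_jY_j(\hat v_j)$, where
\[
Y_j(t):=\int_0^t\psi_j'(s)\,\frac{\mathbf 1\{u_j\le ks^2\}}{\min\{1,ks^2\}}\,ds .
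\]
For fixed $t$ we have $\E Y_j(t)=\psi_j(t)$. The part of the integral with $ks^2\ge1$ is deterministic. The rest is at most $\frac1{2k}\ln_+(\min\{1,kt^2\}/u_j)$ in absolute value. Hence $\operatorname{Var}Y_j(t)\le t^2/(2k)$, and
\[
\E\Big|\sum_jY_j(v_j)-\sum_j\psi_j(v_j)\Big|\le k^{-1/2}.
\]

Assume~\eqref{eq:vhat}, and suppose that the integrand is nonzero at some $s$ between $v_j$ and $\hat v_j$. Then $|s|\ge\sqrt{u_j/k}\ge2|s-v_j|$. This gives $|s|\le2|v_j|$ and $u_j\le4kv_j^2$, and the integrand is at most $2|v_j|+(ku_j)^{-1/2}$ in absolute value. Therefore
\[
|Y_j(\hat v_j)-Y_j(v_j)|\le\mathbf 1\{u_j\le4kv_j^2\}\big(4k^{-1/2}v_j^2+k^{-3/2}\big).
\]
The right side has mean at most $8k^{-1/2}v_j^2$. Under~\eqref{eq:vhat}, the total error is thus bounded by a random variable of mean at most $9k^{-1/2}=0.09\delta$. Markov's inequality completes the proof.\qed

\begin{thebibliography}{99}\small
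\bibitem{ABPST} Acciaio B, Beiglb\"ock M, Penkner F, Schachermayer W, Temme J (2013) A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.} 23.
\bibitem{AKO} Andoni A, Krauthgamer R, Onak K (2011) Streaming algorithms via precision sampling. \emph{Proc. FOCS}.
\bibitem{BDER} Bubeck S, Ding J, Eldan R, R\'acz MZ (2016) Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49.
\bibitem{CDHS} Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. \emph{Math. Program.} 184.
\bibitem{DD} Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29.
\bibitem{PKL} de la Pe\~na VH, Klass MJ, Lai TL (2004) Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32.
\bibitem{DP} Drusvyatskiy D, Paquette C (2019) Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.} 178.
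\bibitem{KOS} Karmarkar I, O'Carroll L, Sidford A (2026) Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem{KS} Kornowski G, Shamir O (2024) The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{LNN} Lemar\'echal C, Nemirovskii A, Nesterov Y (1995) New variants of bundle methods. \emph{Math. Program.} 69.
\bibitem{LTZJ} Li H, Tian Y, Zhang J, Jadbabaie A (2021) Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{Proc. NeurIPS}.
\bibitem{LNW} Li Y, Nguyen HL, Woodruff DP (2014) On sketching matrix norms and the top singular vector. \emph{Proc. SODA}.
\bibitem{Log} Loginov T, Gasnikov A, Dorn Y, Shestakov A, Tupitsa N, Osmanov O, Dvinskikh D (2026) The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem{Nes} Nesterov Y (2013) Gradient methods for minimizing composite functions. \emph{Math. Program.} 140.
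\bibitem{NW} Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22.
\bibitem{PZL} Pan S, Zheng T, Li J (2026) Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
\bibitem{PW} Pilanci M, Wainwright MJ (2016) Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.} 17.
\bibitem{TJNO} Thekumparampil KK, Jain P, Netrapalli P, Oh S (2019) Efficient algorithms for smooth minimax optimization. \emph{Proc. NeurIPS}.
\bibitem{Ver} Vershynin R (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{WGY} Wu Q, Gu Z, Yang J (2026) Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.
\bibitem{WF} Wu W, Fang C (2026) Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
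\bibitem{WZ} Wu W, Zhang H, Chen Q, Zhang C, Zheng C, Fang C, Li H, Lin Z (2026) Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991.
\bibitem{Zhao} Zhao R (2020) A primal-dual smoothing framework for max-structured non-convex optimization. arXiv:2003.04375.
\end{thebibliography}
\end{document}
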